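# Semidefinite least-squares with few constraints in matrix multiplication time

Claude

*Autonomous unpublished manuscript*

**Abstract:** The dual approach projects a symmetric $n\times n$ matrix onto the intersection of the semidefinite cone and $m$ hyperplanes by means of one eigenvalue decomposition per iteration. We show that the number of decompositions need not depend on $m$ or on the conditioning. In exact real arithmetic, a randomized algorithm solves every feasible normalized instance to accuracy $\varepsilon$, in residual and in objective, with $O(\log(1/\varepsilon))$ decompositions and $O(n^\omega)+\mathrm{poly}(m,\log(n/\varepsilon))\,n^2$ other operations. Here $\omega>2$ is any admissible exponent for matrix multiplication.When $m$ and $\log(1/\varepsilon)$ are at most a small power of $n$, only $O(1+\log(1/\varepsilon)/\log n)$ decompositions are needed, and the total cost is $O(n^\omega\log(n/\varepsilon))$. No Slater point, nondegeneracy or strict complementarity is assumed.

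**Key-words:** Semidefinite least-squares, Lagrangian duality, Moreau decomposition, spectral averaging, trace estimation, arithmetic complexity.

## 1 Introduction, motivation

### 1.1 To count eigenvalue decompositions

A semidefinite least-squares problem asks for the projection of a symmetric matrix onto the intersection of the semidefinite cone with $m$ affine hyperplanes. Malick [Mal01] dualizes the hyperplanes only. This leaves a differentiable problem in $m$ variables, whose gradient costs one projection onto the cone, that is, one eigenvalue decomposition. He observes that $m$ is often small and that the decompositions are the bottleneck, and he asks for a method with as few iterations as possible. The underlying question is whether the constrained projection is really more expensive than the projection onto the cone alone.

The known bounds leave a gap between the two. Semismooth Newton methods converge quadratically near nondegenerate solutions [QS06], but meet difficulties on degenerate ones [IJTW24]. Interior-point bounds involve about $\sqrt n$ factorizations. Cutting-plane methods [LSW15, JLSW20] applied to the dual need about $m\log(1/\varepsilon)$ decompositions. To our knowledge, this is the best general bound for small $m$.

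A deterministic method that sees only values and gradients of the dual function cannot avoid the factor $m$. Indeed, every convex quadratic arises as such a function, up to sign and a constant: take diagonal matrices in which each entry is repeated with the opposite sign. The lower bounds of [Nem92] then apply.

The closest earlier work concerns linear objectives. Song and Zhang [SZ26] solve semidefinite programs with $m\le n$ in time $n^{\omega+o(1)}+n^2m^{3/2+o(1)}$, up to logarithms. They use a barrier with parameter nearly $m$, and reuse factorizations as preconditioners. Their result does not cover least-squares, whose usual linear reformulation has about $n^2/2$ constraints.

This paper has two goals:

1. to show that one decomposition allows us to estimate dual gradients throughout a large region, mostly by matrix-vector products, even when many eigenvalues change sign there;
2. to deduce that, with few constraints, inverse polynomial accuracy requires only a bounded number of projections onto the cone, plus work of lower order.

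Section 2 describes what one projection reveals about its neighbours. Section 3 shows how to apply an averaged projection to a vector. Section 4 builds a cheap model of the dual function, and Section 5 gives the algorithm and its complexity. Consequences and limitations are discussed in Section 6.

### 1.2 Basic notation and terminology

The space $\mathcal S_n$ of symmetric matrices, with $n\ge2$, carries the trace scalar product. We write $\|\cdot\|$ for Euclidean and Frobenius norms, and $\|\cdot\|_2$ for the operator norm. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. The unit ball of $\mathbb R^m$ is $\mathbb B$.

The projection of $M$ onto the cone $\mathcal S_n^+$ is $M_+$. The *Moreau decomposition* of $M$ is $M=X-Z$, where $X=M_+$, $Z\succeq0$ and $XZ=0$. The function
$$F(M):=\tfrac12\|M_+\|^2$$
is convex, and its gradient $M_+$ is 1-Lipschitz [Mal01, Section 3].

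The model of computation is the following.

- Operations on real numbers are exact and have unit cost. They include comparisons, elementary functions and drawing a Gaussian number.
- We fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. By blocking, an $n\times n$ matrix can be multiplied by an $n\times r$ one, $r\le n$, in $O(n^2r^{\omega-2})$ operations.
- A *call to the black box* at $M$ returns a spectral decomposition of $M$, together with $M_+$. Section 6.1 replaces it by an actual eigensolver.

### 1.3 Formulation

With $\mathcal AX=(\langle A_j,X\rangle)_{j=1,\dots,m}$, the problem is
$$\min\ \tfrac12\|X-C\|^2\quad\text{subject to}\quad \mathcal AX=b,\quad X\succeq0. \tag{1}$$
By scaling, and by adding a trivial constraint if necessary, we normalize it so that
$$\|C\|\le1,\qquad \|b\|\le1,\qquad \textstyle\sum_j\|A_j\|^2\le1,\qquad m\ge2. \tag{2}$$
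When (1) is feasible, $X^*$ denotes its solution and $d:=\|X^*-C\|$. A *multiplier* is a vector $\bar y$ with $X^*=(C+\mathcal A^*\bar y)_+$. There may be none.

**Theorem 1.1** *Let (1) be feasible and normalized by (2), and let $0<\varepsilon\le1/2$. A randomized algorithm returns, with probability at least $2/3$, a vector $y$ and the matrix $X=(C+\mathcal A^*y)_+$ such that*
$$\|\mathcal AX-b\|\le\varepsilon(d+\varepsilon),\qquad \|X-C\|\le d+\varepsilon, \tag{3}$$
*and $\|X-X^*\|\le\varepsilon(1+\|\bar y\|)$ for every multiplier $\bar y$. Its parameters can be chosen to give either of the following costs.*

*(i) It makes $O(\log(1/\varepsilon))$ calls and $O(n^\omega)+(m\log(n/\varepsilon))^{O(1)}n^2$ other operations.*

*(ii) If $m\le n^\alpha$ and $\log(1/\varepsilon)\le n^\alpha$, it makes $O(1+\log(1/\varepsilon)/\log n)$ calls and $O(n^{\omega-\alpha})$ other operations.*

*The number $\alpha>0$ and the implied constants depend only on the matrix multiplication algorithm.*

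Note that the returned $X$ solves (1) exactly for the nearby right-hand side $\mathcal AX$.

**Example (Calibration of volatilities).** In [Mal01, Section 6.4], a covariance matrix has a lower bound on its eigenvalues, a prescribed trace, and prescribed variances on a few portfolios. A shift by a multiple of the identity puts this in the form (1). Theorem 1.1 applies even when the prescribed variances leave no strictly feasible point. □

## 2 Around a known projection

In this section, $M_0=X_0-Z_0$ is the Moreau decomposition of a matrix at which the black box has been called. Any function of $M_0$ can then be applied to a vector in $O(n^2)$ operations.

### 2.1 Consequences of Moreau's theorem

Consider the convex nonnegative remainder
$$D(\Delta):=F(M_0+\Delta)-F(M_0)-\langle X_0,\Delta\rangle .$$
Let $M_0+\Delta=X-Z$ be a Moreau decomposition and put $Y=X-X_0$. Then $\Delta=Y+Z_0-Z$, and expanding gives
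$$D(\Delta)=\tfrac12\|Y\|^2+\langle X_0,Z\rangle,\qquad
\langle\Delta,Y\rangle=\|Y\|^2+\langle X_0,Z\rangle+\langle Z_0,X\rangle. \tag{4}$$

We call $\Delta$ *short* if $D(\Delta)+D(-\Delta)\le2$. A short matrix can have a huge norm: $Z_0$ itself is short.

**Lemma 2.1** *If $\Delta$ is short, then $\pm\Delta=E^\pm+Z_0-Z^\pm$, where*
$$\|E^\pm\|\le2,\qquad \langle X_0,Z^\pm\rangle\le2,\qquad 0\preceq Z^\pm\preceq2Z_0+3I .$$
*In particular, $\pm\Delta\preceq Z_0+E^\pm\preceq Z_0+2I$.*

**Proof.** Take for $(E^\pm,Z^\pm)$ the pair $(Y,Z)$ attached to $\pm\Delta$. By (4), $\|E^+\|^2+\|E^-\|^2\le4$ and $\langle X_0,Z^\pm\rangle\le2$. Finally, $Z^++Z^-=2Z_0+E^++E^-$ and $\|E^++E^-\|\le\sqrt8$. □

We measure the distance from $X\succeq0$ to $X_0$ by the convex function
$$q(X):=1+\|X-X_0\|^2+\langle Z_0,X\rangle .$$

**Lemma 2.2** *Let $W=Z_0+R$ with $R\succeq0$.*

*(i) If $|\eta|\le1$, then $D(\eta W)\le\frac12\eta^2\|R\|^2$.*

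*(ii) If $|\eta|(1+\|R\|)\le\frac12$ and $X=(M_0+\Delta+\eta W)_+$, then $q(X)\le2+2\langle\Delta,X-X_0\rangle$.*

**Proof.** The matrix $M_0+\eta Z_0$ has positive part $X_0$. Since $\nabla F$ is 1-Lipschitz,
$$F(M_0+\eta W)\le F(M_0)+\eta\langle X_0,R\rangle+\tfrac12\eta^2\|R\|^2 .$$
As $\langle X_0,R\rangle=\langle X_0,W\rangle$, this is (i).

For (ii), put $Y=X-X_0$. By (4),
$$\|Y\|^2+\langle Z_0,X\rangle\le\langle\Delta+\eta W,Y\rangle\le\langle\Delta,Y\rangle+\tfrac12\langle Z_0,X\rangle+\tfrac12\|Y\| .$$
Conclude with $\|Y\|\le\|Y\|^2+\frac14$. □

### 2.2 A trace formula with small variance

Differences of dual gradients have the form $\langle\Delta,Y\rangle$. If $\xi$ has independent uniform $\pm1$ entries, then $\xi^TG\xi$ has mean $\operatorname{tr}G$ and variance at most $2\|G\|^2$ [Hut89]. The obvious choice $G=\Delta Y$ can have a huge norm, so we construct another one.

Let $\Pi_0$ be the spectral projector of $M_0$ for $(-\infty,1)$. For $l=1,\dots,\ell$, let $\Pi_l$ be the one for $[2^{l-1},2^l)$. We take $\ell=O(\log(2+\|M_0\|_2))$ so that these projectors sum to $I$. Put $T_l:=(I+2^{-l}Z_0)^{1/2}$.

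**Theorem 2.3** *Let $\Delta$ be short, let $X\succeq0$, and put $Y=X-X_0$. Define $G=\sum_{l=0}^\ell G_l$ by*
$$G_0=T_0^{-1}\Pi_0\Delta\Pi_0Y\Pi_0T_0,\qquad G_l=\Pi_l\Delta(I+\Pi_0)Y\Pi_l\quad(l\ge1).$$
*Then $\operatorname{tr}G=\langle\Delta,Y\rangle$ and $\|G\|\le10\sqrt{\ell+1}\,q(X)$.*

**Proof.** Expand $\langle\Delta,Y\rangle=\sum_{k,l}\operatorname{tr}(\Pi_l\Delta\Pi_kY)$. By transposition, the terms indexed by $(0,l)$ and $(l,0)$ are equal. This gives the trace identity.

Write $a=\|Y\|$, $\zeta=\langle Z_0,X\rangle$ and $q=1+a^2+\zeta$. We have $Z_0^{1/2}Y=Z_0^{1/2}X$ and $\|\Pi_lX\Pi_l\|_2\le2^l+a$. Hence, for every $l\ge0$,
$$\|Z_0^{1/2}Y\Pi_l\|^2\le\|Z_0^{1/2}X^{1/2}\|^2\,\|X^{1/2}\Pi_l\|_2^2\le\zeta(2^l+a). \tag{5}$$

Let $l\ge1$. By (5), $\|T_lY\Pi_l\|^2\le a^2+\zeta(1+a)\le q^2$. Since $X_0\succeq2^{l-1}\Pi_l$, Lemma 2.1 gives
$$\operatorname{tr}(\Pi_lZ^+)\le2^{2-l},\qquad Z^+\preceq2^{l+1}T_l^2 .$$
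Splitting $Z^+$ into two square roots, we get $\|\Pi_lZ^+T_l^{-1}\|_2\le\sqrt8$. As $\Pi_lZ_0=0$, it follows that $\|\Pi_l\Delta T_l^{-1}\|_2\le2+\sqrt8\le5$. The matrices $T_l$ and $\Pi_0$ commute, so $\|G_l\|\le10q$.

For $l=0$, Lemma 2.1 gives $\|T_0^{-1}\Delta T_0^{-1}\|_2\le2$. Moreover,
$$\|T_0\Pi_0Y\Pi_0T_0\|^2=\|\Pi_0Y\Pi_0\|^2+2\|Z_0^{1/2}Y\Pi_0\|^2+\|Z_0^{1/2}XZ_0^{1/2}\|^2 .$$
By (5), this is at most $a^2+2\zeta(1+a)+\zeta^2\le2q^2$. Thus $\|G_0\|\le3q$. The $G_l$ occupy distinct diagonal blocks, and the bound on $\|G\|$ follows. □

Evaluating $\xi^TG\xi$ requires only the $\ell+1$ products $Y\Pi_0T_0\xi$ and $Y\Pi_l\xi$ ($l\ge1$), and $O((\ell+1)n^2)$ further operations.

### 2.3 A majorant of low rank

The matrices $E^\pm$ are expensive to compute, but they have few large eigenvalues. We use this to build a common majorant of $m$ short matrices. The successive halving of a multiple of the identity is borrowed from spectral sparsification [KLM+14].

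Two standard tools are needed. The first is the Woodbury formula. Let $N=N_0+S$, where $N_0\succ0$ is a function of $M_0$, and $S=V\Sigma V^T$ with $\Sigma\succ0$ and at most $r\le n$ columns in $V$. After $O(n^2r^{\omega-2})$ preparatory operations, $N^{-1}$ can be applied to one vector in $O(n^2)$ operations, and to $r$ vectors in $O(n^2r^{\omega-2})$.

The second is subspace iteration [HMT11, Theorems 9.2 and 10.6]. Let $\Theta\succ0$, let $2\le k\le n/2$, and let $\Omega$ be a standard Gaussian $n\times2k$ matrix. For odd $e$, the orthogonal projector $P$ onto the range of $\Theta^e\Omega$ satisfies
$$\mathbb E\,\|(I-P)\Theta\|_2^e\le6\sqrt n\,\lambda_{k+1}(\Theta)^e. \tag{6}$$

**Theorem 2.4** *Let $\Delta_1,\dots,\Delta_m$ be short, let $1\le r\le n$ be an integer, and let $0<\beta\le1/2$. In $m\log^{O(1)}(n/\beta)\,n^2r^{\omega-2}$ operations one computes a matrix $R=sI+S$, with $s>0$ and $S$ in the factored form above, and a number*
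$$\rho=O\big(\sqrt{mn/r}+m\log n\big)$$
*with $\|R\|\le\rho$. With probability at least $1-\beta$, the matrix $W=Z_0+R$ satisfies $\pm\Delta_j\preceq O(\log n)\,W$ for all $j$.*

**Proof.** We maintain the inequalities
$$\pm\Delta_j\preceq a(Z_0+S)+sI\qquad(j=1,\dots,m). \tag{7}$$
By Lemma 2.1, they hold with $(a,s,S)=(1,2,0)$. One step will increase $a$ by one and halve $s$.

Fix $j$ and a sign, and put
$$K=\pm\Delta_j-(a+1)(Z_0+S),\qquad N=Z_0+S+sI,\qquad k=256/s^2 .$$
By (7), $N\preceq2sI-K\preceq(2a+1)N$. Therefore $\Theta:=s(2sI-K)^{-1}$ satisfies $0\prec\Theta\preceq I$. Since $K\preceq E^\pm$, we have $\lambda_{k+1}(K)\le s/8$, and so $\lambda_{k+1}(\Theta)\le8/15$.

With $\chi=2a+1$, the symmetric matrix
$$\tilde\Theta:=\frac s\chi\sum_{i=0}^{5\chi-1}\big(I-\chi^{-1}N^{-1}(2sI-K)\big)^iN^{-1}$$
satisfies $0.99\,\Theta\preceq\tilde\Theta\preceq\Theta$, because $(1-1/\chi)^{5\chi}<0.01$. Apply (6) to $\tilde\Theta$, with $e=O(\log(n/\beta))$. By Markov's inequality, $\|(I-P)\tilde\Theta\|_2\le0.59$ except with probability $\beta/n$. In that case,
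$$\Theta\preceq\tfrac{10}9(I-P)\Theta(I-P)+10P\Theta P\preceq\tfrac23(I-P)+10P .$$
Taking inverses gives $2sI-K\succeq\frac32s(I-P)$, that is,
$$K\preceq\tfrac s2I+\tfrac32sP .$$
Do this for all $2m$ choices of $j$ and of the sign, then add the $2m$ matrices $sP$ to $S$. Since $a+1\ge2$, the inequalities (7) now hold with $a+1$ and $s/2$.

After $J$ steps, the factor of $S$ has at most $86m4^J$ columns. Also $\|S\|\le46mJ$, because each $sP$ has norm $16\sqrt2$. Take the largest $J\ge1$ with $86m4^J\le r$, or $J=0$ if there is none. Then $J=O(\log n)$ and $s^2=4^{1-J}=O(m/r)$, so $\rho=s\sqrt n+46mJ$ is suitable.

This choice ensures $2k\le n$ at each step, and there are at most $n$ subspace iterations in all. Each uses $\log^{O(1)}(n/\beta)$ operations on blocks of at most $r$ columns. The probability and cost bounds follow. □

## 3 Averaged projection onto $\mathcal S_n^+$

To use Theorem 2.3, we must apply $(M_0+\Delta)_+$ to vectors. This calls for resolvents near zero, which $M_0$ does not precondition when eigenvalues change sign.

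The remedy is to average over small multiples of $W$. Since $W$ is positive, the average can be computed at complex multiples of $W$, where the linear systems are well conditioned. This is the mechanism of spectral averaging for random operators [SW86], used here as an algorithm.

Fix $0<\sigma\le1$ and an integer $p\ge2$. Let $\eta=\sigma x$, where $x$ has density proportional to $1/(1+x^{2p})$ on $[-2,2]$. Thus $\mathbb E\eta=0$ and $|\eta|\le2\sigma$. With $W$ from Theorem 2.4, define
$$\bar X(\Delta):=\mathbb E\,(M_0+\Delta+\eta W)_+ .$$

**Theorem 3.1** *After $O(p^2n^2r^{\omega-2})$ preparatory operations, independent of $\Delta$, the following holds. Suppose that $\pm\Delta\preceq\kappa W$ and that*
$$\mu:=1+\|M_0\|_2+(\kappa+1)\|W\|_2\le e^p .$$
*Then, for any $v\in\mathbb R^n$, the vector $\bar X(\Delta)v$ can be computed with error $O(\mu^2e^{-p}\|v\|)$ in $(p(\kappa+1)/\sigma)^{O(1)}n^2$ operations.*

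**Proof.** Put $M=M_0+\Delta$. Since $\bar X=\frac12(M+\mathbb E|M+\eta W|)$, it suffices to treat the absolute value.

*Rational approximation.* We use the classical sinc quadrature [Ste93]. With $s_l=e^{l/p}$, let
$$\psi(\lambda):=\frac2{\pi p}\sum_{|l|\le p^2}\frac{s_l\lambda^2}{\lambda^2+s_l^2}
=\frac2{\pi p}\sum_{|l|\le p^2}s_l\Big(1+s_l\operatorname{Im}\frac1{\lambda+\mathrm is_l}\Big).$$
For $\lambda\ne0$, the sum over all $l\in\mathbb Z$ equals $\frac{|\lambda|}{\pi p}\sum_l\operatorname{sech}(l/p-\ln|\lambda|)$. By Poisson's formula, its relative distance to $|\lambda|$ is at most $2\sum_{k\ge1}\operatorname{sech}(\pi^2kp)\le e^{-p}$. The omitted terms add up to at most $(1+\lambda^2)e^{-p}$. Hence
$$\big|\psi(\lambda)-|\lambda|\big|\le2(1+\lambda^2)e^{-p}\qquad\text{for all }\lambda\in\mathbb R. \tag{8}$$

Let $d_p(x)=\frac p\pi\sin(\frac\pi{2p})/(1+x^{2p})$, a probability density on all of $\mathbb R$. Its second moment is bounded uniformly in $p\ge2$, and $\int_{|x|>2}(1+|x|)\,d_p=O(4^{-p})$. Since $\|M+\sigma xW\|_2\le\mu(1+|x|)$, inequality (8) gives
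$$\Big\|\,\mathbb E|M+\eta W|-\int_{\mathbb R}\psi(M+\sigma xW)\,d_p(x)\,dx\Big\|_2=O(\mu^2e^{-p}).$$

*Residues.* The function $x\mapsto(M+\sigma xW+\mathrm is_lI)^{-1}$ is holomorphic on the closed upper half-plane, where its norm is at most $1/s_l$. The poles of $d_p$ there are $x_k=e^{\mathrm i\pi(2k-1)/(2p)}$, for $k=1,\dots,p$. Therefore
$$\int_{\mathbb R}(M+\sigma xW+\mathrm is_lI)^{-1}d_p(x)\,dx=-\mathrm i\sin\frac\pi{2p}\sum_{k=1}^px_k\,(M+\sigma x_kW+\mathrm is_lI)^{-1}.$$
It remains to solve $O(p^3)$ linear systems with matrices $B=M+\sigma x_kW+\mathrm is_lI$.

*Preconditioning.* Take $N=X_0+W+s_lI$. The preparatory operations are the Woodbury factorizations of these $O(p^2)$ matrices. We have $0\preceq Z_0\preceq W$ and $\operatorname{Im}x_k\ge1/p$. So, for $w\in\mathbb C^n$,
$$\operatorname{Re}w^*Bw\ge w^*X_0w-(\kappa+2)\,w^*Ww,\qquad
\operatorname{Im}w^*Bw\ge\frac\sigma p\,w^*(W+s_lI)w .$$
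Adding $(\kappa+3)p/\sigma$ times the second inequality to the first gives
$$|w^*Bw|\ge\frac{\sigma}{2(\kappa+3)p}\,w^*Nw .$$
On the other hand, bounding the Hermitian and skew-Hermitian parts gives $\|N^{-1/2}BN^{-1/2}\|_2\le\kappa+3$. This matrix thus has condition number at most $\chi=2(\kappa+3)^2p/\sigma$. The iteration
$$w\leftarrow w+(\kappa+3)^{-2}N^{-1}B^*N^{-1}(v-Bw)$$
costs $O(n^2)$ operations and contracts the error in the $N$-norm by the factor $1-\chi^{-2}$.

The quadrature coefficients, $\|B^{-1}\|_2$ and the condition number of $N$ are all $e^{O(p)}$. Hence $O(\chi^2p)$ iterations per system suffice. □

## 4 Lagrangian duality

### 4.1 From dual to primal solution

Put $\nu=\varepsilon^2$. We minimize the negative of Malick's dual function, without its constant and with a small regularization:
$$f(y):=F(C+\mathcal A^*y)-b^Ty+\tfrac\nu2\|y\|^2 .$$
By (2), $f$ is $\nu$-strongly convex, $\nabla f$ is 2-Lipschitz, and $\|\nabla f(0)\|\le2$. So its minimizer $y^*$ exists and $\|y^*\|\le2/\nu$. Write $f^*=f(y^*)$.

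**Lemma 4.1** *If (1) is feasible and $\|\nabla f(y)\|\le\varepsilon^2$, then $X=(C+\mathcal A^*y)_+$ satisfies all the error bounds of Theorem 1.1.*

**Proof.** Put $e=\mathcal AX-b$, so that $\nu y=\nabla f(y)-e$. The matrix $X$ minimizes over $\mathcal S_n^+$ the 1-strongly convex Lagrangian $\frac12\|X-C\|^2-y^T(\mathcal AX-b)$. Compare with $X^*$ and use $-2\nu\,y^Te\ge\|e\|^2-\|\nabla f(y)\|^2$. This gives
$$\|X-C\|^2+\|X-X^*\|^2+\|e\|^2/\nu\le d^2+\varepsilon^2,$$
which implies (3).

If $\bar y$ is a multiplier, the same argument at $\bar y$ gives $\|X-C\|^2\ge d^2+\|X-X^*\|^2+2\bar y^Te$. Combining the two inequalities,
$$2\|X-X^*\|^2\le\varepsilon^2-2\bar y^Te-\|e\|^2/\nu\le\varepsilon^2(1+\|\bar y\|^2).\qquad\square$$

### 4.2 A model of the dual function

A *frame* is a triple $(z,H,\Gamma)$, with $z\in\mathbb R^m$, an invertible matrix $H=[h_1,\dots,h_m]$ and $\Gamma>0$, such that
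$$f(z\pm h_j)\le f^*+\Gamma\quad(j=1,\dots,m),\qquad y^*\in z+16m\,H\mathbb B. \tag{9}$$
It is *strict* if (9) holds with $\Gamma/2$ and $12m$ in place of $\Gamma$ and $16m$. For instance, $(0,\nu^{-1}I,18\nu^{-2})$ is a strict frame, because $f(y)-f^*\le\|y-y^*\|^2$.

Fix parameters $\tau\ge2$ and $r\in\{1,\dots,n\}$, and set
$$\Lambda=\log\frac{mn\tau}\varepsilon,\qquad t=\frac1{60m\tau},\qquad \theta=\frac t{1024\,m^{5/2}} .$$
Consider a frame with $\nu^2/4\le\Gamma\le18\nu^{-2}$. We rescale by
$$\varphi(u)=\frac{f(z+Hu)-f^*}\Gamma,\qquad M_0=\frac{C+\mathcal A^*z}{\sqrt\Gamma},\qquad \Delta_j=\frac{\mathcal A^*h_j}{\sqrt\Gamma}.$$
With $\Delta(u)=\sum_ju_j\Delta_j$ and $Q=\nu H^TH/\Gamma$, we have
$$\varphi(u)=\varphi(0)+g_0^Tu+\tfrac12u^TQu+D(\Delta(u)).$$
One call to the black box gives the decomposition of $M_0$ and the exact gradient $g_0=\nabla\varphi(0)$.

The function $\varphi$ is nonnegative, vanishes at a point $u^*\in16m\mathbb B$, and is at most 1 on the unit ball of $\ell_1$. Consequently $\|g_0\|\le\sqrt m$, and each $\Delta_j$ is short. Strong convexity gives $\|z-y^*\|^2\le2\Gamma/\nu$, so $\|M_0\|=2^{O(\Lambda)}$ and $\ell=O(\Lambda)$.

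Take $W$ and $\rho$ from Theorem 2.4, and suppose that its conclusion holds. Take $\eta$ as in Section 3, with $\sigma=t/(8(1+\rho))$ and with $p$ a large enough constant multiple of $\lceil\Lambda\rceil$. Define
$$\Phi(u,\eta)=\varphi(0)+g_0^Tu+\tfrac12u^TQu+D(\Delta(u)+\eta W),\qquad \tilde\varphi(u)=\mathbb E\,\Phi(u,\eta).$$
The model $\tilde\varphi$ is convex and differentiable, and $\tilde\varphi\ge\varphi\ge0$ by Jensen's inequality. The next lemma shows that its level set
$$\mathcal L:=\{u\in16m\mathbb B:\ \tilde\varphi(u)\le2t\}$$
is not too small.

**Lemma 4.2** *The set $\mathcal L$ contains the point $(1-t/2)u^*$ and the ball $(1-t)u^*+\frac t{2\sqrt m}\mathbb B$.*

**Proof.** Let $t'\in\{t/2,t\}$ and $\|w\|_1\le1$. The point $u=(1-t')u^*+\frac{t'}2w$ lies in $16m\mathbb B$, and
$$(u,\eta)=(1-t')(u^*,0)+\tfrac{t'}2(w,0)+\tfrac{t'}2(0,2\eta/t').$$
Since $|2\eta/t'|\le1/(1+\rho)$, Lemma 2.2(i) gives $\Phi(0,2\eta/t')\le3/2$. Joint convexity of $\Phi$ then yields $\Phi(u,\eta)\le\frac54t'\le2t$. Finally, the unit ball of $\ell_1$ contains $m^{-1/2}\mathbb B$. □

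We now estimate gradients of the model without any further call. As in variance reduction [JZ13], only the difference from the exact gradient $g_0$ is sampled.

**Theorem 4.3** *After the preparation of Theorem 3.1, let $u\in16m\mathbb B$ and $g=\nabla\tilde\varphi(u)$. In $(m\tau\Lambda n/(r\beta))^{O(1)}n^2$ operations one computes a vector $\hat g$ such that, with probability at least $1-\beta$,*
$$\|\hat g-g\|\le\theta(1+\|g\|). \tag{10}$$

**Proof.** Put $\bar X=\bar X(\Delta(u))\succeq0$ and $Y=\bar X-X_0$. Then
$$g=g_0+Qu+\big(\langle\Delta_j,Y\rangle\big)_{j=1,\dots,m}.$$
By Lemma 2.2(ii), the convexity of $q$ and the inequality $Q\succeq0$,
$$q(\bar X)\le2+2\langle\Delta(u),Y\rangle\le2+2u^T(g-g_0)\le34\,m^{3/2}(1+\|g\|).$$

Estimate each $\langle\Delta_j,Y\rangle$ by the mean of $n_s$ independent samples of $\xi^TG\xi$, with $G$ from Theorem 2.3. The mean square error of the resulting vector is at most $200m(\ell+1)q(\bar X)^2/n_s$. By Markov's inequality, some $n_s=O(m^4\Lambda/(\theta^2\beta))$ makes the error at most $\frac\theta2(1+\|g\|)$ with probability $1-\beta$.

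The products with $\bar X$ are computed by Theorem 3.1, with $\kappa=O(m^{3/2}\log n)$. The quantities $\mu$, $\|\Delta_j\|_2$, $\|T_0\|_2$, $\|\xi\|$ and $1/\theta$ are all $2^{O(\Lambda)}$. So our choice of $p$ makes the additional error at most $\theta/2$. The cost follows because $1/\sigma$ is polynomial in $m,\tau,\Lambda$ and $n/r$. □

## 5 The dual algorithm

### 5.1 How to improve a frame

We use the shallow-cut ellipsoid method [GLS88, Section 3.3]. Given an ellipsoid $c+L\mathbb B$ and a vector $a\ne0$, to *cut with $a$* means to replace it by the smallest ellipsoid containing
$$\Big\{u\in c+L\mathbb B:\ a^T(u-c)\le\tfrac1{2m}\|L^Ta\|\Big\}. \tag{11}$$
This is an explicit rank-one update. Relative to the old ellipsoid, one semi-axis is $1-\frac1{2(m+1)}$ and the others are $\big(1+\frac3{4(m^2-1)}\big)^{1/2}$. The volume is therefore multiplied by at most $e^{-1/(8(m+1))}$.

**Algorithm 5.1 (One phase)** *Let a frame $(z,H,\Gamma)$ as in Section 4.2 be given.*

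*(i) Call the black box at $M_0$. Compute $g_0$, the $\Delta_j$, the majorant $W$, and the factorizations of Theorem 3.1. Set $c=0$ and $L=16mI$.*

*(ii) Examine the $2m$ points $x=c\pm\frac1{4m}Le_j$. If $\|x\|>16m$, cut with $x$. Otherwise compute $\hat g$ at $x$ by Theorem 4.3, and cut with $\hat g$ if $\|L^T\hat g\|>24mt$. After any cut, start (ii) again.*

*(iii) If none of these points leads to a cut, return $\big(z+Hc,\ \frac1{4m}HL,\ \Gamma/\tau\big)$.*

**Theorem 5.2** *Suppose that $W$ satisfies the conclusion of Theorem 2.4 and that all the estimates satisfy (10). Then Algorithm 5.1 makes $O(m^2\Lambda)$ cuts and returns a strict frame.*

**Proof.** We show by induction that $\mathcal L\subset c+L\mathbb B$. This is true at the start. As long as it holds, Lemma 4.2 gives
$$\|L^Ta\|\ge\frac t{2\sqrt m}\|a\|\qquad\text{for all }a. \tag{12}$$

If $\|x\|>16m$, then $x^T(u-x)\le0$ on $\mathcal L$. So $\mathcal L$ lies in (11) with $a=x$.

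Otherwise, put $g=\nabla\tilde\varphi(x)$ and $\gamma=\|L^T\hat g\|$. By (10), $1+\|g\|\le2(1+\|\hat g\|)$. For $u\in\mathcal L$ we have $\|u-x\|\le32m$, so (12) gives
$$|(\hat g-g)^T(u-x)|\le64m\theta(1+\|\hat g\|)\le t+\frac\gamma{8m}. \tag{13}$$
By convexity, $g^T(u-x)\le\tilde\varphi(u)-\tilde\varphi(x)\le2t$. If $\gamma>24mt$, we obtain
$$\hat g^T(u-c)\le\frac\gamma{4m}+3t+\frac\gamma{8m}\le\frac\gamma{2m}.$$
Thus every cut preserves $\mathcal L$. Comparing volumes, there are at most $8m(m+1)\ln(32m^{3/2}/t)$ cuts.

At termination, $\gamma\le24mt$ at each of the $2m$ points. Choose any $u\in\mathcal L$. Convexity and (13) give
$$\varphi(x)\le\tilde\varphi(x)\le2t+g^T(x-u)\le3t+\Big(1+\frac3{8m}\Big)\gamma\le30mt=\frac1{2\tau}.$$
This is the first condition for a strict frame. For the second, Lemma 4.2 shows that
$$u^*=2(1-t/2)u^*-(1-t)u^*\in c+3L\mathbb B=c+12m\cdot\tfrac1{4m}L\mathbb B.\qquad\square$$

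### 5.2 Complexity

**Algorithm 5.3 (Dual algorithm)** *Start from the frame $(0,\nu^{-1}I,18\nu^{-2})$, and repeat Algorithm 5.1 until $\Gamma\le\nu^2/4$. Return $y=z$ and, by one more call, $X=(C+\mathcal A^*z)_+$.*

**Theorem 5.4** *Let the data satisfy (2), and let $0<\varepsilon\le1/2$, $\tau\ge2$ and $r\in\{1,\dots,n\}$. With probability at least $2/3$, Algorithm 5.3 returns $y$ with $\|\nabla f(y)\|\le\varepsilon^2$. It makes at most $2+\log(72\varepsilon^{-8})/\log\tau$ calls, and*
$$m\Lambda^{O(1)}n^2r^{\omega-2}+(m\tau\Lambda n/r)^{O(1)}n^2 \tag{14}$$
*other operations. The exponents in (14) are absolute constants.*

**Proof.** There are $\lceil\log(72\varepsilon^{-8})/\log\tau\rceil$ phases. As long as nothing fails, they use $O(m^3\Lambda^2)$ gradient estimates and majorants in all. We use fresh randomness for each, with $1/\beta$ a large constant times $m^3\Lambda^2$. Then all succeed with probability at least $2/3$. A run that exceeds the operation count is stopped.

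On success, Theorem 5.2 gives $f(z)-f^*\le\nu^2/4$ at the end. Since $\nabla f$ is 2-Lipschitz, $\|\nabla f(z)\|^2\le4(f(z)-f^*)\le\varepsilon^4$.

The first term of (14) pays for the majorants and the factorizations. The second pays for forming the $\Delta_j$, for the gradient estimates and for the ellipsoid updates. □

**Proof of Theorem 1.1.** The error bounds follow from Theorem 5.4 and Lemma 4.1.

For (i), take $\tau=2$ and $r=\lceil n/(m\Lambda^k)^{1/(\omega-2)}\rceil$, where $k$ is the exponent of $\Lambda$ in the first term of (14). That term becomes $O(n^\omega+m\Lambda^kn^2)$, and $n/r=(m\Lambda)^{O(1)}$.

For (ii), take $\tau=2n^a$ and $r=\lceil n^{1-a}\rceil$, with $0<a<1$. The two terms of (14) are at most constant multiples of
$$n^{\omega-a(\omega-2)+O(\alpha)}\qquad\text{and}\qquad n^{2+O(a+\alpha)} .$$
Choose first $a$ and then $\alpha$ small enough. Both terms are then $O(n^{\omega-\alpha})$. □

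The last call gives $\nabla f(y)$ exactly. Success can therefore be checked, and a failed run can be repeated.

## 6 Consequences and possible extensions

### 6.1 Implementing the black box

We use the following result [Sob25]. Given a symmetric $M$ with $\|M\|_2\le1$ and $0<\delta'<1$, one computes $U$ and a diagonal $\Sigma$ with
$$\|M-U\Sigma U^T\|_2\le\delta',\qquad\|U^TU-I\|_2\le\delta',$$
in $O(n^\omega\log n+n^2\log^{O(1)}(n/\delta'))$ operations. For small $\delta'$, orthonormalizing $U$ costs $O(n^\omega)$ and gives an exact spectral decomposition of a nearby matrix.

**Corollary 6.1** *Under the assumptions of Theorem 1.1, the black box can be removed, at the price of an additional error of at most $\varepsilon^2$ in $X$. The total number of operations is*
$$O\big(n^\omega\log n\,\log(1/\varepsilon)\big)+(m\log(n/\varepsilon))^{O(1)}n^2 .$$
*For a small enough $\alpha>0$, it is $O(n^\omega\log(n/\varepsilon))$ whenever $m$ and $\log(1/\varepsilon)$ are at most $n^\alpha$.*

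**Proof.** Each call is now exact for a matrix $C'$ with $\|C'-C\|\le\delta$, and we run the corresponding phase with $C'$.

Let $f'$ and $f''$ be the dual functions of two such matrices. Their gradients differ by at most $2\delta$ everywhere, so their minimizers differ by at most $2\delta/\nu$. The gaps $f'(y)-\min f'$ and $f''(y)-\min f''$ differ by at most $2\delta$ times the larger of the distances from $y$ to the two minimizers.

The points $z\pm h_j$ lie within $2^{O(\Lambda)}$ of the minimizers, and $\Gamma\ge2^{-O(\Lambda)}$. By (12), a phase multiplies $\|H^{-1}\|_2$ by at most $8m^{3/2}/t$. Hence $\|H^{-1}\|_2\le2^{O(\Lambda^2)}$ throughout.

For a suitable $\delta=2^{-O(\Lambda^2)}$, a strict frame for $f'$ is therefore a frame for $f''$, and also for $f$. The proof of Theorem 5.4 goes through, and the last call returns a matrix within $\delta$ of $(C+\mathcal A^*y)_+$. Each call costs $O(n^\omega\log n+n^2\Lambda^{O(1)})$. □

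The exponent $\omega$ is the natural limit. The upper left block of
$$\begin{pmatrix}I&sG\\ sG^T&-I\end{pmatrix}_+$$
is $I+\frac{s^2}4GG^T+O(s^4\|G\|_2^4)$. So a projection to inverse polynomial accuracy, even without constraints, yields the product of two $\{0,1\}$-matrices of order proportional to $n$.

### 6.2 Linear objectives

Suppose that the data satisfy (2) and that $X^\sharp$ minimizes $\langle C,X\rangle$ under the constraints of (1). For $0<\delta\le1/2$, apply Theorem 1.1 to the data $(-C,\delta b)$ with $\varepsilon=\delta^2$, and divide the output by $\delta$. By (3), the resulting $X\succeq0$ has residual and objective excess $O(\delta(1+\|X^\sharp\|^2))$. Our bounds on the number of decompositions thus hold for linear semidefinite programs too. For those, the polynomial in $m$ of [SZ26] is much better than ours.

### 6.3 Limitations

The degree of the polynomial in (14) is large, and $\alpha$ is correspondingly small. The result settles the order of complexity when the constraints are few, but we claim no practical speed-up and have not analysed rounding errors. It gives no improvement when $m$ is comparable to $n$, as in the nearest correlation matrix problem.

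## References

- [GLS88] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- [HMT11] N. Halko, P.-G. Martinsson, and J.A. Tropp. Finding structure with randomness. *SIAM Review*, 53:217–288, 2011.
- [Hut89] M.F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Communications in Statistics – Simulation and Computation*, 18:1059–1076, 1989.
- [IJTW24] H. Im, W.L. Jung, D. Torregrosa-Belén, and H. Wolkowicz. Projection, degeneracy, and singularity degree for spectrahedra. arXiv:2407.06408.
- [JLSW20] H. Jiang, Y.T. Lee, Z. Song, and S.C. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. *STOC*, 2020.
- [JZ13] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.
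- [KLM+14] M. Kapralov, Y.T. Lee, C. Musco, C. Musco, and A. Sidford. Single pass spectral sparsification in dynamic streams. *FOCS*, 2014.
- [LSW15] Y.T. Lee, A. Sidford, and S.C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS*, 2015.
- [Mal01] J. Malick. A dual approach to semidefinite least-squares problems. Research Report 4212, INRIA, 2001.
- [Nem92] A.S. Nemirovsky. Information-based complexity of linear operator equations. *Journal of Complexity*, 8:153–175, 1992.
- [QS06] H. Qi and D. Sun. A quadratically convergent Newton method for computing the nearest correlation matrix. *SIAM Journal on Matrix Analysis and Applications*, 28:360–385, 2006.
- [Sob25] A. Sobczyk. Deterministic complexity analysis of Hermitian eigenproblems. *ICALP*, 2025.
- [Ste93] F. Stenger. *Numerical Methods Based on Sinc and Analytic Functions*. Springer, 1993.
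- [SW86] B. Simon and T. Wolff. Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians. *Communications on Pure and Applied Mathematics*, 39:75–90, 1986.
- [SZ26] Z. Song and R. Zhang. A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757, 2026.
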